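\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\veb}{\mathbf b}
\newcommand{\vecc}{\mathbf c}
\newcommand{\ved}{\mathbf d}
\newcommand{\veg}{\mathbf g}
\newcommand{\veh}{\mathbf h}
\newcommand{\vex}{\mathbf x}
\newcommand{\vey}{\mathbf y}
\newcommand{\vez}{\mathbf z}
\newcommand{\veo}{\mathbf 0}
\DeclareMathOperator{\supp}{supp}
\newcommand{\eoproof}{\hspace*{\fill}$\square$}

\begin{document}

\title{A short proof of the iteration bound for steepest-descent augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Borgwardt and Viss showed that maximal steps along arbitrary steepest-descent directions solve a linear program within a number of iterations bounded by the dimension of the polyhedron times the number of steepness values of its circuits. Their proof combines the conformal sum property with three lemmas on steepness. We give a short proof directly from the definitions. It does not decompose the steps into circuits, and it does not need to know that their steepness is monotone.
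\end{abstract}

\section{Introduction}

Let $LP$ be the problem of minimizing $\vecc^T\vex$ over a polyhedron
\begin{align*}
P=\{\vex\in\R^n \colon A\vex=\veb,\ B\vex\le\ved\}
\end{align*}
with real data. As in \cite{bv-model}, $P$ is taken to be pointed, so that $\vey\mapsto\|B\vey\|_1$ is a norm on $\ker(A)$. The bound we study is expressed through the following directions.

\begin{definition}[Circuits]\label{def:circuits}
A nonzero $\veg\in\ker(A)$ is a \emph{circuit direction} if no nonzero $\vey\in\ker(A)$ has $\supp(B\vey)\subsetneq\supp(B\veg)$. The set of \emph{circuits} $\mathcal C(A,B)$ contains one pair $\pm\veg$ from each of the finitely many lines spanned by a circuit direction.
\end{definition}

Only the ratios $\vecc^T\veg/\|B\veg\|_1$ will matter, so the choice of representatives plays no role. Pointedness is needed for these ratios to be defined: without it, every circuit has $B\veg=\veo$.

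Circuits go back to Rockafellar \cite{r-69} and Graver \cite{g-75}. Bland used them to carry the Edmonds--Karp analysis of shortest augmenting paths \cite{ek-72} over to linear programs. His result is stated without proof in \cite{bj-92}, and Faigle, Kern, and Peis \cite{fkp-12} rediscovered its totally unimodular case. De Loera, Hemmecke, and Lee \cite{dhl-15} proved a version for steepest-descent circuit steps in bounded standard form programs. Borgwardt and Viss extended this analysis to general polyhedra \cite{bv-model}, and then to steepest-descent directions that need not be circuits \cite[Theorem~1]{bv-impl}. The latter theorem is our subject. Subsequent work gives bounds in other parameters \cite{dks-22,env-22} and for 0/1 problems \cite{dks-22,dp-26}.

The proofs in \cite{bv-impl,bv-model,dhl-15,fkp-12} share a plan. They decompose vectors into conformal circuits, show that the steepness of the steps never increases, and show that it drops whenever the steps change orthants. In this paper, we instead cut the walk at each step that is less steep than all earlier ones. The pieces then begin at different steepness values by construction, and a single inequality shows that the points of each piece are affinely independent.

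Section~\ref{sec:steepest} describes the scheme and contains the entire proof (Theorem~\ref{thm:main}). In Section~\ref{sec:discussion}, we explain what is taken from earlier proofs and what is saved (Section~\ref{sec:comparison}), and we note a refinement of the bound (Section~\ref{sec:finer}).

\section{Steepest-descent Augmentation}\label{sec:steepest}

A direction $\vey$ is \emph{strictly feasible} at $\vex\in P$ if $\vex+\alpha\vey\in P$ for some $\alpha>0$. These directions form the closed cone
\begin{align*}
K(\vex)=\{\vey\in\ker(A)\colon (B\vey)_j\le 0 \text{ whenever } (B\vex)_j=\ved_j\},
\end{align*}
which contains $\vez-\vex$ for every $\vez\in P$.

\begin{definition}[Steepest-descent Direction]\label{def:steepest}
The \emph{steepness} of a nonzero $\vey\in\ker(A)$ is $-\vecc^T\vey/\|B\vey\|_1$. For a non-optimal $\vex\in P$, let $s(\vex)$ be the largest steepness of a nonzero vector in $K(\vex)$. The vectors in $K(\vex)$ that attain it are the \emph{steepest-descent directions} at $\vex$.
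\end{definition}

The maximum exists by compactness, and it is positive because $\vex$ is not optimal. Clearing denominators, we have
\begin{align}\label{eq:steep}
-\vecc^T\vey\ \le\ s(\vex)\,\|B\vey\|_1\qquad\text{for all }\vey\in K(\vex),
\end{align}
with equality exactly when $\vey$ is zero or a steepest-descent direction at $\vex$.

A \emph{steepest-descent augmentation} moves from a non-optimal $\vex_i\in P$ to $\vex_{i+1}=\vex_i+\alpha_i\vey_i$, where $\vey_i$ is any steepest-descent direction at $\vex_i$ and $\alpha_i$ is the largest step size that stays in $P$. The scheme stops only when $\vex_i$ is optimal, or when there is no largest step size, in which case $\vey_i$ shows that $LP$ is unbounded. In both cases $LP$ is solved.

\begin{theorem}[Borgwardt and Viss \cite{bv-impl}]\label{thm:main}
From any $\vex_0\in P$, and for any choice of steepest-descent directions, the scheme solves $LP$ after at most
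\begin{align*}
\dim(P)\cdot\left|\left\{\frac{\vecc^T\veg}{\|B\veg\|_1}\colon \veg\in\mathcal C(A,B)\right\}\right|
\end{align*}
augmentations.
\end{theorem}

\begin{proof}
It suffices to bound the number of steps in any finite sequence $\vex_0,\dots,\vex_k$ of augmentations. Divide the steps into consecutive \emph{blocks}, opening a new block at each step that is strictly less steep than all earlier ones. The opening steps have distinct steepness values, and every step is at least as steep as the one that opens its block. The theorem therefore follows from two claims, the first bounding the number of blocks and the second their length.

\medskip\noindent
\emph{Claim 1. For every non-optimal $\vex\in P$, some circuit has steepness $s(\vex)$.}

\smallskip
Among the steepest-descent directions at $\vex$, choose $\vey$ with $\supp(B\vey)$ minimal. By Definition~\ref{def:circuits}, there is a circuit $\veg$ with $\supp(B\veg)\subseteq\supp(B\vey)$. Choose $j\in\supp(B\veg)$ so that $\lambda=(B\vey)_j/(B\veg)_j$ has least absolute value, and put $\veh=\lambda\veg$. Then $(B\veh)_j=(B\vey)_j\neq0$, and $|B\veh|\le|B\vey|$ componentwise. Each entry of $B(\vey\pm\veh)$ is thus zero or has the sign of the same entry of $B\vey$, which gives
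\begin{align*}
\vey\pm\veh\in K(\vex)\qquad\text{and}\qquad \|B(\vey+\veh)\|_1+\|B(\vey-\veh)\|_1=2\|B\vey\|_1 .
\end{align*}
So the inequalities \eqref{eq:steep} for $\vey+\veh$ and $\vey-\veh$ add up to the one for $2\vey$. That one is tight, hence both are. But $B(\vey-\veh)$ has strictly smaller support than $B\vey$, so the choice of $\vey$ forces $\vey-\veh=\veo$. Thus $\vey$ is a positive multiple of one of the circuits $\pm\veg$.

\medskip\noindent
\emph{Claim 2. The points $\vex_p,\dots,\vex_q$ visited by the steps of a block are affinely independent. In particular, the block has $q-p\le\dim(P)$ steps.}

\smallskip
Every step of the block has steepness at least $s=s(\vex_p)>0$. Summing over these steps, and then applying \eqref{eq:steep} to $\vex_q-\vex_p\in K(\vex_p)$, we obtain
\begin{align}\label{eq:block}
s\sum_{i=p}^{q-1}\|B\vex_{i+1}-B\vex_i\|_1\ \le\ -\vecc^T(\vex_q-\vex_p)\ \le\ s\,\|B\vex_q-B\vex_p\|_1 .
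\end{align}
Hence the triangle inequality $|(B\vex_q-B\vex_p)_j|\le\sum_{i=p}^{q-1}|(B\vex_{i+1}-B\vex_i)_j|$ is tight in every row $j$. This means that each sequence $(B\vex_p)_j,\dots,(B\vex_q)_j$ is monotone.

Let $p\le i<q$. As the step from $\vex_i$ is maximal, some row $j$ has $(B\vex_i)_j<(B\vex_{i+1})_j=\ved_j$. The sequence for this row is then non-decreasing and cannot exceed $\ved_j$. So $\vex_{i+1},\dots,\vex_q$ all lie on the hyperplane $\{\vex\colon(B\vex)_j=\ved_j\}$, and $\vex_i$ does not. No point is therefore in the affine hull of its successors, as required.
\eoproof
\end{proof}

The proof counts only positive steepness values, as does the bound in \cite{dhl-15}. For an unbounded program, one may also count the final ray as an iteration. Just append the point $\vex_k+\vey_k$ to the sequence, and note that for the last step of a block, Claim~2 only needs $\vex_{q-1}\ne\vex_q$.

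\section{Discussion}\label{sec:discussion}

We first set the proof beside its predecessors and then draw a further conclusion from Claim~2. Theorem~\ref{thm:main} does not depend on anything in this section.

\subsection{Comparison of Proofs}\label{sec:comparison}

The only earlier proof of Theorem~\ref{thm:main} in this generality that we know of is the one in \cite{bv-impl}. Before its final dimension count, it uses four results:
\begin{enumerate}[(a)]
\item the \emph{conformal sum property} \cite{g-75,r-69}: every nonzero $\vey\in\ker(A)$ is a positive combination of circuits $\veg_\ell$ such that each entry of $B\veg_\ell$ is zero or has the sign of the same entry of $B\vey$;
\item if $\vey$ is a steepest-descent direction, all of these circuits are as steep as $\vey$;
\item the steepness never increases from one step to the next;
\item the steepness strictly decreases when the vectors $B\vey_i$ change orthants.
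\end{enumerate}
Of these, (b) is proved in \cite{bv-impl}, while (c) and (d) are carried over from lemmas on circuit steps in \cite{bv-model,dhl-15}. The proof above quotes none of them.

In place of (a) and (b), Claim~1 perturbs one direction by one circuit. The circuit is not required to conform to the direction, so its existence is immediate from the definition and no decomposition has to be built. Statement (c) is not needed, because \eqref{eq:block} only asks that the steps of a block be \emph{at least} as steep as the first, and the blocks are defined to make this true. Statement (d) is replaced by the one line \eqref{eq:block}. If (c) is wanted for its own sake, it can be read off afterwards: the triangle inequality forces equality throughout \eqref{eq:block}, so all steps of a block have the same steepness.

The individual devices are known, and the contribution lies in the shorter route. The statement of Claim~1 appears in \cite[Lemma~4]{dhl-15} for standard form. Our proof of it is the classical support reduction used for basic solutions and elementary vectors \cite{r-69}. Adding up steps and looking for cancellation in the 1-norm is the idea behind (c) and (d) in \cite{dhl-15}, and it is also used in \cite{fkp-12}. That a blocking constraint stays tight while the steps are sign-compatible is the counting principle of \cite{ek-72,fkp-12}, and \cite{bv-impl} uses it to obtain the factor $\dim(P)$.

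\subsection{Towards a Finer Bound}\label{sec:finer}

A block can have $\dim(P)$ steps. On the cube $[0,1]^n$ with $\vecc=(-1,\dots,-1)^T$, the scheme may start at the origin and raise the coordinates one at a time. However, a long block requires many independent circuits of equal steepness. To show this, we now allow ourselves the conformal sum property. In particular, we recover the bound $|\mathcal C(A,B)|$ that accompanies the theorem in \cite{bv-impl}.

\begin{corollary}
For $s>0$, let $r(s)$ be the dimension of the span of the circuits of steepness $s$. The number of steepest-descent augmentations is at most
\begin{align*}
\sum_{s>0}\min\{r(s),\dim(P)\}\ \le\ \tfrac12\,|\mathcal C(A,B)|.
\end{align*}
\end{corollary}

\begin{proof}
Consider a block, and let $s$ be the common steepness of its steps. Write a step $\vey=\vex_{i+1}-\vex_i$ as a conformal sum $\sum_\ell\lambda_\ell\veg_\ell$ with all $\lambda_\ell>0$. Then $\veg_\ell\in K(\vex_i)$ and $\|B\vey\|_1=\sum_\ell\lambda_\ell\|B\veg_\ell\|_1$. Since \eqref{eq:steep} is tight for $\vey$, it is tight for each $\veg_\ell$. All steps of the block thus lie in the span of the circuits of steepness $s$. By Claim~2 they are linearly independent, and there are at most $\min\{r(s),\dim(P)\}$ of them. Different blocks have different values of $s$, which proves the first bound. For the second, $r(s)$ is at most the number of circuits of steepness $s$, and at most one circuit in each pair $\pm\veg$ has positive steepness.
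\eoproof
\end{proof}

\begin{thebibliography}{99}

\bibitem{bj-92}
R.~G. Bland and D.~L. Jensen.
On the computational behavior of a polynomial-time network flow algorithm.
\emph{Mathematical Programming}, 54(1):1--39, 1992.

\bibitem{bv-impl}
S.~Borgwardt and C.~Viss.
An implementation of steepest-descent augmentation for linear programs.
arXiv:1911.08636, 2019.

\bibitem{bv-model}
S.~Borgwardt and C.~Viss.
A polyhedral model for enumeration and optimization over the set of circuits.
arXiv:1811.00444, 2018.

\bibitem{dhl-15}
J.~A. De~Loera, R.~Hemmecke, and J.~Lee.
On augmentation algorithms for linear and integer-linear programming: from Edmonds--Karp to Bland and beyond.
\emph{SIAM Journal on Optimization}, 25(4):2494--2511, 2015. Lemma numbering as in arXiv:1408.3518.

\bibitem{dks-22}
J.~A. De~Loera, S.~Kafer, and L.~Sanit\`a.
Pivot rules for circuit-augmentation algorithms in linear optimization.
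\emph{SIAM Journal on Optimization}, 32(3):2156--2179, 2022.

\bibitem{dp-26}
A.~Deza and S.~Pokutta.
Tighter bounds for maximum-ratio augmentation.
arXiv:2612.18537, 2026.

\bibitem{ek-72}
J.~Edmonds and R.~M. Karp.
Theoretical improvements in algorithmic efficiency for network flow problems.
\emph{Journal of the ACM}, 19(2):248--264, 1972.

\bibitem{env-22}
F.~Ekbatani, B.~Natura, and L.~A. V\'egh.
Circuit imbalance measures and linear programming.
arXiv:2108.03616, 2021.

\bibitem{fkp-12}
U.~Faigle, W.~Kern, and B.~Peis.
Max-flow on regular spaces.
arXiv:1206.5167, 2012.

\bibitem{g-75}
J.~E. Graver.
On the foundations of linear and integer linear programming I.
\emph{Mathematical Programming}, 9:207--226, 1975.

\bibitem{r-69}
R.~T. Rockafellar.
The elementary vectors of a subspace of $\R^N$.
In \emph{Combinatorial Mathematics and its Applications}, pages 104--127. University of North Carolina Press, 1969.

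\end{thebibliography}

\end{document}
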